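# Polynomial Kernel Classification Beyond Its Population Limit: Sharp Thresholds for Heavy Tails and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast polynomial kernel classification (FPC) minimizes the empirical hinge loss over polynomials of degree at most $s$ on $\mathbb R^d$, without regularization. We show that it can succeed even when minimizing the expected loss fails at every degree. With the degree chosen by validation, FPC is strongly consistent, for every choice of minimizers, whenever $\mathbf P(|x|>R)=o(R^{1-d})$. The same holds for clipped polynomial least squares and least absolute deviations with bounded responses. This covers every input distribution on the line, including lognormal problems whose two classes have identical moments. For $d\ge2$ the statement about FPC is false with $O$ in place of $o$, and we find the exact worst-case rate exponent under tail, Tsybakov and geometric noise conditions. For inputs with a density and labels given by a polynomial of degree $t\le s$, we show that the least number of outliers that defeats FPC in the worst case is exactly $\binom{\lfloor (s-t)/2\rfloor+d}{d}$. For inputs with a density and arbitrary labels, a parameter-free version of FPC satisfies an oracle inequality for the misclassification error, with a leading constant depending only on $d$.

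## I. Introduction

Massive data sets are rarely clean. Incomes, transaction sizes and network loads have heavy tails, and among millions of records some are simply wrong. An algorithm meant for such data should be understood without assuming bounded inputs or an uncorrupted sample.

Zeng, Wu, Lin and Zhou [1] proposed FPC as a scalable replacement for the support vector machine (SVM). Their thesis is that the polynomial degree can replace the margin, and they support it with learning rates on a simplex. Like earlier analyses of polynomial methods [2]–[4], theirs requires a polynomial whose *expected* loss is nearly optimal. For heavy-tailed inputs there may be no such polynomial of any degree, and this has been taken to mean that polynomial regression cannot learn even a threshold on the line [5]. Convex losses are also known to be fragile under a small amount of noise [6]–[8].

This paper asks how far the thesis of [1] survives these obstacles. Our idea is that the empirical problem has an option that the population problem lacks. It can multiply a good classifier by a polynomial that vanishes at the troublesome sample points. The algorithm never has to identify those points, since the product only needs to be a feasible competitor.

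We obtain two sharp thresholds. The first concerns tails: $d-1$ finite moments make FPC consistent, and none is needed when $d=1$. For $d\ge2$, the exponent $d-1$ cannot be lowered in a theorem valid for all distributions and all minimizers. Above this threshold we determine the worst-case rate, up to a logarithmic factor, under Tsybakov and geometric noise conditions. The second threshold concerns outliers. For inputs with a density and polynomially separable labels, we find the exact number of arbitrary pairs that FPC withstands in the worst case. For large degrees it is about a fraction $2^{-d}$ of the number of features.

Section II explains the obstacle and our approach. Section III treats consistency and discusses earlier work. Section IV gives the finite-sample results, and Section V concludes. The proofs are in the appendices.

## II. Motivation and Roadmap

### A. Motivations

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathbb R^d\times\{-1,1\}$ with marginal $\rho_X$. We write $x(j)$ for the $j$th coordinate of $x$ and $|x|$ for its Euclidean norm. With $\operatorname{sgn}0=1$, put
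$$\xi(x)=\mathbf P(y=1\mid x),\qquad f_c=\operatorname{sgn}(2\xi-1),\qquad T(R)=\rho_X(|x|>R).$$
The misclassification error is $\mathcal R(f)=\mathbf P(\operatorname{sgn}f(x)\ne y)$, and the Bayes error is $\mathcal R^*=\mathcal R(f_c)$. Let $\mathcal E(f)=\mathbf E(1-yf(x))_+$, and let $\mathcal E_D$ be its empirical version.

Let $\mathcal P_s$ be the space of polynomials of degree at most $s$, of dimension $n_s=\binom{s+d}{d}$. FPC computes
$$f_{D,s}\in\arg\min_{f\in\mathcal P_s}\mathcal E_D(f).\tag{1}$$
In [1], $\mathcal P_s$ is spanned by sections of the kernel $(1+x\cdot x')^s$, and (1) is solved iteratively. We study exact minimizers, so the basis and the solver play no role.

Write $\bar f=\max\{-1,\min\{1,f\}\}$. Clipping preserves the sign and does not increase the loss. For $|f|\le1$,
$$\mathcal R(f)-\mathcal R^*\le\int|f-f_c|\,|2\xi-1|\,d\rho_X=\mathcal E(f)-\mathcal E(f_c)=:\Delta(f).\tag{2}$$

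The usual analysis compares (1) with the minimizer of $\mathcal E$ over $\mathcal P_s$. A classical example of Stieltjes [9] shows that this benchmark can be worthless.

**Example 1.** Let $x=e^Z$ with $Z$ standard normal, and let $2\xi(x)-1=\sin(2\pi Z)$. For every integer $k\ge0$,
$$\mathbf E[yx^k]=e^{k^2/2}\,\mathbf E\sin(2\pi(Z+k))=0.$$
Thus the two classes have the same moments. Every polynomial satisfies $\mathcal E(f)\ge1-\mathbf E[yf(x)]=1=\mathcal E(0)$, and equality forces $|f|\le1$ on $(0,\infty)$. At every degree, the population minimizers are therefore constants, with error $1/2$. The Bayes error is about $0.18$.

We will see that the empirical minimizer nevertheless reaches the Bayes error in this example.

### B. Locator polynomials

Borrowing a term from algebraic decoding [10], we call a polynomial that vanishes at the unwanted sample points a *locator*. The following one removes distant points.

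**Lemma 1.** *Let $|z_1|,\dots,|z_k|>R$, let $L\ge1$ be an integer, and put*
$$g(x)=\prod_{j=1}^k\left(1-\Big(\frac{x\cdot z_j}{|z_j|^2}\Big)^{2L}\right).$$
*Then $g\in\mathcal P_{2Lk}$ and $g(z_j)=0$ for all $j$. For $|x|\le R$ we have $0\le g(x)\le1$ and $1-g(x)\le k(|x|/R)^{2L}$.*

Indeed, for $|x|\le R$ each factor lies between $1-(|x|/R)^{2L}$ and $1$.

A polynomial of degree $s$ that is bounded on the ball of radius $R$ can resolve details of size $R/s$, so we want $R\ll s$. Lemma 1 removes the points outside the ball if $mT(R)\ll s$. Generalization requires $s^d\ll m$. These requirements are compatible when
$$T(R)=o(R^{1-d})\qquad(R\to\infty).\tag{3}$$
Condition (3) follows from $\mathbf E|x|^{d-1}<\infty$, and it always holds when $d=1$. It yields a Weierstrass theorem on the sample, even if polynomials are not dense in $L^1(\rho_X)$ or are not integrable.

**Proposition 1.** *Assume (3). Fix $\varepsilon,\Lambda>0$ and let $s=\lfloor\varepsilon m^{1/d}\rfloor$. Then, almost surely,*
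$$\sup_h\ \min_F\ \frac1m\sum_{i=1}^m|F(x_i)-h(x_i)|\longrightarrow0.$$
*The supremum is over $\Lambda$-Lipschitz functions $h:\mathbb R^d\to[-1,1]$. The minimum is over $F\in\mathcal P_s$ with $\max_i|F(x_i)|\le1$.*

The proof is in Appendix B. For wrong labels we use a second locator. If $p$ classifies the good points correctly and $Q$ vanishes at the bad ones, then a large multiple of $Q^2p$ has zero hinge loss at every good point where $Qp\ne0$. This uses both the one-sidedness of the hinge loss and the absence of a penalty.

## III. FPC on Unbounded Inputs

### A. Consistency and its threshold

The algorithm involves no truncation, transformation or reweighting of the inputs.

> **Algorithm 1: FPC with a validated degree**
>
> **Input:** independent samples $D$ and $D'$, each of size $m$.
>
> **Fit:** for $s=0,\dots,m$, compute any minimizer $f_{D,s}$ in (1) from $D$.
>
> **Validate:** choose $\hat s$ minimizing $\mathcal E_{D'}(\bar f_{D,s})$.
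>
> **Output:** $\hat f=\bar f_{D,\hat s}$.

**Theorem 1.** *Assume (3). For every measurable choice of minimizers, $\mathcal R(\hat f)\to\mathcal R^*$ almost surely as $m\to\infty$.*

*If the responses lie in $[-1,1]$ and the hinge loss is replaced throughout by $|y-f(x)|$ or $|y-f(x)|^2$, then under (3) the expected loss of $\hat f$ converges almost surely to its infimum over all measurable functions.*

The proof is in Appendix B. In particular, clipped polynomial least squares on the line is universally consistent for bounded responses. In Example 1 the least squares fit depends only on the sample moments of the two classes. It learns the Bayes rule although their population moments coincide.

The next theorem shows that (3) is sharp.

**Theorem 2.** *Let $d\ge2$ and $K\ge d$. There is a distribution with $T(R)=O(R^{1-d})$ for which the following hold with probability at least $0.99$, for all large $m$.*

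1. *For every $s\le Km^{1/d}$, every minimizer in (1) has $\mathcal R(f)-\mathcal R^*\ge1/5$.*
2. *For every $s>Km^{1/d}$, some minimizer in (1) has $\mathcal R(f)-\mathcal R^*\ge1/400$.*

*Its labels are those of a halfspace, flipped with probability $1/10$, and its inputs keep a positive distance from the boundary.*

The proof is in Appendix C. The first range includes every degree with $n_s\le m$. In the second range there are more coefficients than observations.

### B. Related works

Nearest neighbor rules [11] and Gaussian SVMs [12] are universally consistent on $\mathbb R^d$. Series estimators can be made so by restricting their basis functions to bounded sets [3]. Theorem 1 concerns the unmodified polynomial space, whose approximation error need not tend to zero.

The closest work is that of Bun and Steinke [5]. They prove that, for a class of heavy-tailed distributions on the line, polynomials cannot approximate the sign function arbitrarily well in $L^1$. They conclude that the $L_1$ regression algorithm of [4] fails there. Their theorem does rule out the usual analysis. Theorem 1 shows that the empirical fit with a validated degree is nevertheless consistent for each of their distributions.

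Spending a root on each outlying eigenvalue is a standard device in the analysis of conjugate gradients [13], [14]. Lemma 1 is a multivariate form of that device. Error locators come from Welch and Berlekamp [10], and related interpolation ideas are used in noisy curve fitting [15] and Reed–Muller decoding [16]. Squaring a locator is the classical way to prove neighborliness of cyclic polytopes [17]. Here locators occur only in the analysis.

For learning with corrupted labels under arbitrary distributions, the subsampling method of [18] loses a factor that grows with the number of features. The results of [19] apply in high dimension but assume well-behaved marginals. Our bounds for corrupted labels require only a density, and they are informative in low dimension.

## IV. Generalization Error Analysis

### A. Learning rates under heavy tails

Fix a version of $\xi$ on $\mathbb R^d$, and let $\tau_x$ be the distance from $x$ to $\{x':f_c(x')\ne f_c(x)\}$.

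**Definition 1.** For positive $a,q,\beta,c_0$, let $\mathcal M(a,q,\beta,c_0)$ consist of the distributions satisfying, for all $u>0$,
$$T(u)\le c_0u^{-a},\qquad \rho_X(|2\xi-1|\le u)\le c_0u^q,\qquad\int_{\tau_x\le u}|2\xi-1|\,d\rho_X\le c_0u^\beta.$$

The second inequality is the Tsybakov condition. The third is a form of the geometric noise condition of [20]. The version used in [1], with exponent $\alpha$, implies it with $\beta=d\alpha$.

**Theorem 3.** *Let $a>d-1$, and put*
$$\kappa=\frac{q+1}{q+2},\qquad\theta=\frac{\kappa\beta\,(a+1-d)}{\kappa ad+\beta(a+1)}.$$
*The following hold for all large $m$, with constants depending only on $d,a,q,\beta,c_0$.*

1. *For every $\rho\in\mathcal M(a,q,\beta,c_0)$, Algorithm 1 satisfies*
$$\mathbf E\,\mathcal R(\hat f)-\mathcal R^*\le Cm^{-\theta}(\log m)^{1+\beta/a}.$$
2. *Let $d\ge2$, and let $c_0$ be large enough in terms of $d,a,q,\beta$. There is $\rho\in\mathcal M(a,q,\beta,c_0)$, depending on $m$, such that with probability at least $0.9$ every minimizer in (1), at every degree, has $\mathcal R(f)-\mathcal R^*\ge cm^{-\theta}$.*

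The proof is in Appendix D. For $d\ge2$, no rule for choosing the degree or breaking ties can improve $\theta$. As $a\downarrow d-1$, the exponent tends to zero. As $a\to\infty$, it tends to
$$\frac{\beta(q+1)}{\beta(q+2)+d(q+1)}.$$
This is the limiting exponent in [1, Theorem 3], with $\alpha$ replaced by $\beta=d\alpha$. Thus lognormal tails cost only an arbitrarily small amount in this exponent.

### B. Outliers and an oracle inequality

We now drop all tail conditions. Call $\rho$ *$t$-separable* if $\rho_X$ has a density and $y=\operatorname{sgn}p(x)$ almost surely for some nonzero $p\in\mathcal P_t$.

**Theorem 4.** *Let $s\ge t\ge1$ and $r=\lfloor(s-t)/2\rfloor$.*

1. *Let $\rho$ be $t$-separable. With probability at least $1-\delta$, the following holds for every sample $\widetilde D$ obtained by arbitrarily replacing fewer than $n_r$ pairs of $D$. Every minimizer $f$ of $\mathcal E_{\widetilde D}$ over $\mathcal P_s$ satisfies*
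$$\mathcal R(f)\le C\,\frac{n_s\log(2+m/n_s)+\log(2/\delta)}m,$$
*where $C$ is an absolute constant.*
2. *For every $\varepsilon\in(0,1)$ there are points $z_1,\dots,z_{n_r}$ and $t$-separable distributions $\rho_m$, supported in a fixed ball, with the following property. Replace the last $n_r$ of $m$ pairs drawn from $\rho_m$ by the pairs $(z_j,-1)$. Then, with probability tending to one, every minimizer over $\mathcal P_s$ has $\mathcal R(f)\ge1/2-\varepsilon$.*

The proof is in Appendix E. One additional outlier thus moves the worst-case error from $O(m^{-1}\log m)$ to nearly $1/2$. The worst outliers are the nodes of a Gaussian cubature formula of Berens, Schmid and Xu [21]. For fixed $t$ and $d$, the ratio $n_r/n_s$ tends to $2^{-d}$ as $s\to\infty$.

The analysis in [1, Appendix C] passes through a comparison of FPC with the best *clipped* polynomial. Its learning rate needs only a comparison with a bounded polynomial, and the stronger comparison is false in general. Indeed, mix $\rho_m$ with total mass $m^{-1/2}$ spread equally over the pairs $(z_j,-1)$. Some clipped polynomial then has hinge risk $O(m^{-1/2})$, while the proof of part 2 still applies.

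A comparison with all polynomial classifiers does hold, up to a constant factor, if the degree adapts to the errors. Let $s(D)$ be the least degree at which the minimum in (1) is zero. List the monomials once and for all in order of nondecreasing degree. Among the minimizers in $\mathcal P_{s(D)}$, let $f_D^\circ$ be the one whose coefficients make $(|c_n|,\dots,|c_1|)$ lexicographically smallest, where $n=n_{s(D)}$.

If $\rho_X$ has a density, interpolation is almost surely possible once $n_s\ge m$. Hence $n\le(d+1)m$, and $f_D^\circ$ is found by polynomially many linear programs of polynomial size.

**Theorem 5.** *Let $\rho_X$ have a density, let the labels be arbitrary, and put $\mathrm{opt}_t=\inf_{p\in\mathcal P_t}\mathcal R(p)$. For every $m\ge1$,*
$$\big(\mathbf E\,\mathcal R(f_D^\circ)\big)^{1/d}\le\inf_{t\ge0}\left\{2\,\mathrm{opt}_t^{1/d}+\Big(\frac{n_{t+2}}{m+1}\Big)^{1/d}\right\}.$$
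*In particular, $\limsup_{m\to\infty}\mathbf E\,\mathcal R(f_D^\circ)\le2^d\,\mathcal R^*$.*

The proof is in Appendix F. For fixed $d$, the error is $O(\mathrm{opt}_t+n_t/m)$ simultaneously for all $t$. The last assertion is an analogue of the Cover–Hart bound [22], with the same constant when $d=1$. Related bounds for minimal interpolating networks appear in [23].

## V. Conclusion

The degree can replace the margin far beyond the bounded setting of [1], because the empirical problem can remove bad sample points algebraically. This mechanism gives the sharp tail exponent for consistency and the exact worst-case number of tolerated outliers.

Our results concern exact minimizers and do not address numerical conditioning or early stopping. Also, the distribution in Theorem 2 has atoms on a line. It remains open whether consistency requires any tail condition when $\rho_X$ has a density.

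## Appendix A. Auxiliary Lemmas

Let $\rho_D$ be the empirical measure, let $\Delta_D(f)=\mathcal E_D(f)-\mathcal E_D(f_c)$, and put
$$\omega(v,\delta)=\frac{v\log(2+m/v)+\log(2/\delta)}m.$$
We use the relative deviation inequality of Vapnik and Chervonenkis (see [24, Theorem 5.1], combined with Sauer's lemma). If a class $\mathcal A$ of sets has VC dimension at most $v$, then with probability at least $1-\delta$,
$$|\rho(A)-\rho_D(A)|\le C\big(\sqrt{\rho(A)\,\omega}+\omega\big)\quad\text{for all }A\in\mathcal A,\tag{4}$$
where $\omega=\omega(v,\delta)$ and $C$ is absolute.

Suppose $0\le u\le4$ and the level sets $\{u>\lambda\}$, $\lambda>0$, belong to $\mathcal A$. Integrating (4) over $\lambda$ and using Jensen's inequality gives, on the same event,
$$|\mathbf Eu-\mathbf E_Du|\le C\big(\sqrt{\omega\,\mathbf Eu}+\omega\big).\tag{5}$$
Recall that the positivity sets of a $v$-dimensional linear space have VC dimension at most $v$. Boolean combinations of a bounded number of them have VC dimension $O(v)$.

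**Lemma 2.** *Each statement holds with probability at least $1-\delta$.*

1. *For any of the three losses in Theorem 1, $\sup_{f\in\mathcal P_s}|\mathcal E(\bar f)-\mathcal E_D(\bar f)|\le C\sqrt{\omega(n_s,\delta)}$.*
2. *Assume the Tsybakov condition. Let $\mathcal G=\{\bar f:f\in\mathcal P_s\}$ and $v=n_s$, or let $\mathcal G$ be a fixed set of $m+1$ functions into $[-1,1]$ and $v=\log(m+2)$. For the hinge loss and all $f\in\mathcal G$,*
$$|\Delta(f)-\Delta_D(f)|\le\tfrac12\Delta(f)+C\omega(v,\delta)^\kappa.$$

*Proof.* We may assume $\omega\le1$. After clipping, each loss equals $|y-\bar f|$ or its square. For $\lambda>0$,
$$\{\bar f>y+\lambda\}=\{f>y+\lambda\}\cap\{1>y+\lambda\},$$
and the opposite inequality is similar. So the level sets have VC dimension $O(n_s)$, and (5) gives part 1.

For part 2, put $u=|f-f_c|=1-f_cf$. The excess loss equals $u\mathbf 1_{y=f_c}-u\mathbf 1_{y\ne f_c}$. For clipped polynomials, the level sets of each term are intersections of a fixed set with positivity sets of $f_c\mathcal P_s+\mathbb R$. For the finite class they form $m+1$ chains. In both cases the VC dimension is $O(v)$, so (5) bounds the deviation by $C(\sqrt{\omega\mathbf Eu}+\omega)$.

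By (2), $\mathbf Eu\le\Delta(f)/\lambda+2c_0\lambda^q$ for every $\lambda>0$. Hence $\mathbf Eu\le C\Delta(f)^{q/(q+1)}$, and Young's inequality finishes the proof. ∎

The next lemma is Jackson's classical construction.

**Lemma 3.** *Let $h:\mathbb R^d\to[-1,1]$ be Borel, let $R,s>0$, and let $r\ge1$ be an integer. There are a polynomial $P$ of degree at most $s/2$ and random points $\Xi_x$ such that, for $|x|\le R$ and $u>0$,*
$$P(x)=\mathbf Eh(\Xi_x),\qquad\mathbf P(|\Xi_x-x|\ge u)\le C_{d,r}\Big(\frac R{su}\Big)^r.$$
*In particular, $|P(x)|\le1$ for $|x|\le R$.*

*Proof.* Let $N=\lfloor s/(2dr)\rfloor+1$. Take independent angles $\Theta_1,\dots,\Theta_d$ with density proportional to $(\sin(N\phi/2)/\sin(\phi/2))^{2r}$ on $[-\pi,\pi]$. This density is an even trigonometric polynomial of degree $r(N-1)$, bounded by $C_rN\min\{1,(N|\phi|)^{-2r}\}$.

Write $x(j)=R\cos\phi_j$ and set $\Xi_x(j)=R\cos(\phi_j+\Theta_j)$. Then $\mathbf Eh(\Xi_x)$ is an even trigonometric polynomial of degree at most $r(N-1)$ in each $\phi_j$. It is therefore a polynomial in $x$ of total degree at most $s/2$. The tail bound follows from $|\Xi_x-x|\le R|\Theta|$ and $2r-1\ge r$. ∎

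## Appendix B. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Fix a rational $\delta>0$, let $R=\delta s$, and let $k$ be the number of inputs with $|x_i|>R$. Since $m=O(s^d)$, condition (3) gives $\mathbf Ek=mT(\delta s)=o(s)$. We use the Chernoff bound
$$\mathbf P(k\ge u)\le2^{-u}\qquad(u\ge6\,\mathbf Ek).\tag{6}$$
By the Borel–Cantelli lemma, almost surely $k\le s/4$ for all large $m$.

Take $g$ from Lemma 1 for these $k$ points with $L=1$, and take $P$ from Lemma 3 with $r=2$. Then $F=gP\in\mathcal P_s$ and $|F(x_i)|\le1$ for all $i$. On the ball, $|P(x)-h(x)|\le\Lambda\mathbf E|\Xi_x-x|\le C\Lambda\delta$. Consequently, for $s\ge4$ and all $i$,
$$|F(x_i)-h(x_i)|\le C\Lambda\delta+\min\Big\{1,\frac{|x_i|^2}{4\delta^2s}\Big\}.$$
This includes the points outside the ball, where $F(x_i)=0$ and the minimum equals one.

For every integer $A$, the average of the last term is at most $\rho_D(|x|>A)+A^2/(4\delta^2s)$. This tends to $T(A)$ almost surely. Let $A\to\infty$ and then $\delta\to0$. ∎

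*Proof of Theorem 1.* Let $\mathcal E$ denote the risk for any of the three losses, and let $\mathcal E^*$ be its infimum over measurable functions. Clipping does not increase these losses, and they are $4$-Lipschitz on $[-1,1]$. Bounded Lipschitz functions are dense in $L^1(\rho_X)$. So, given $\varepsilon\in(0,1)$, some Lipschitz $h:\mathbb R^d\to[-1,1]$ has $\mathcal E(h)\le\mathcal E^*+\varepsilon$.

Let $s=\lfloor\varepsilon m^{1/d}\rfloor$ and take $F$ from Proposition 1. Almost surely,
$$\mathcal E_D(\bar f_{D,s})\le\mathcal E_D(f_{D,s})\le\mathcal E_D(F)\le\mathcal E(h)+o(1).$$
Since $n_s/m\to\varepsilon^d/d!$, Lemma 2 with $\delta=m^{-2}$ yields
$$\limsup_{m\to\infty}\mathcal E(\bar f_{D,s})\le\mathcal E^*+\varepsilon+C\sqrt{\varepsilon^d\log(2+\varepsilon^{-d})}\quad\text{almost surely}.$$
Conditionally on $D$, apply Hoeffding's inequality to the $m+1$ candidates. It shows that $\mathcal E(\hat f)\le\mathcal E(\bar f_{D,s})+o(1)$ almost surely. Letting $\varepsilon\to0$ along a sequence gives $\mathcal E(\hat f)\to\mathcal E^*$. The classification statement follows from (2). ∎

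## Appendix C. Proof of Theorem 2

Let $e_1$ be the first coordinate vector and let $A=5000$. The next lemma says that noisy points along a line prevent a sharp sign change at the origin. Its proof inserts prescribed zeros into a finite difference identity, as in the dual polynomials of [25].

**Lemma 4.** *For every integer $r\ge1$ and every $\gamma>0$, there is $b\in(0,1/2)$ with the following property. Let $\eta,\varepsilon>0$ and let $N\ge1$ be an integer. Suppose that, for $1\le|j|\le N$, the point $j\eta e_1$ has mass*
$$p_j\ge\max\Big\{\frac{\gamma\varepsilon}{|j|^{r+1}},\ \frac{AN}{m|j|}\Big\},$$
*and each label has conditional probability at least $1/10$ there.*

*Then, with probability at least $0.995$, the following holds for every $f\in\mathcal P_N$. If $f(0)f(b\eta e_1)\le0$ and the total hinge loss of $f$ on the sample points at these atoms is at most $\varepsilon m$, then $|f(0)|+|f(b\eta e_1)|\le1/10$.*

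*Proof.* Call $i\in\{1,\dots,N\}$ *missing* if, for $j=i$ or $j=-i$, one of the two labels occurs fewer than $mp_j/20$ times at $j\eta e_1$. Let $I$ be the set of missing indices. The Chernoff bound and $e^{-u}\le u^{-2}$ give
$$\mathbf P(i\in I)\le4e^{-AN/(80i)}\le4\Big(\frac{80i}{AN}\Big)^2.$$
By Markov's inequality, $\sum_{i\in I}i^{-2}\le1/(4N)$ with probability at least $0.995$. On this event,
$$|I|\le N/4,\qquad\prod_{i\in I}|1-u^2/i^2|\le e^{u^2/(4N)}.\tag{7}$$

Let $l$ be the largest odd integer with $r(l-1)\le N/2$, so that $l>N/(4r)$. Let $U(u)=\cos(l\arccos u)$ be the Chebyshev polynomial, and put
$$W(u)=\Big(\frac{N\,U(u/N)}{lu}\Big)^r.$$
Then $W$ is a polynomial of degree at most $N/2$, with $|W(0)|=1$ and $|W(u)|\le(4r/|u|)^r$ for $0<|u|\le N$.

Write $\varphi(u)=f(u\eta e_1)$ and
$$\psi(u)=\frac{\varphi(u)-\varphi(b)}{u-b}\,W(u)\prod_{i\in I}\Big(1-\frac{u^2}{i^2}\Big).$$
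Since $\deg\psi<2N$, we have $\sum_{|j|\le N}(-1)^j\binom{2N}{N+j}\psi(j)=0$. Moreover, $\binom{2N}{N+j}\le e^{-j^2/(2N)}\binom{2N}N$. Let $J=\{j:1\le|j|\le N,\ |j|\notin I\}$ and $C_r=2(4r)^r$. Solving for $\psi(0)$ and using (7) gives
$$|\varphi(b)-\varphi(0)|\le C_rb\sum_{j\in J}\frac{|\varphi(j)|+|\varphi(b)|}{|j|^{r+1}}.\tag{8}$$

For $j\in J$, the total hinge loss at $j\eta e_1$ is at least $mp_j|\varphi(j)|/20$. Hence $\sum_{j\in J}|j|^{-r-1}|\varphi(j)|\le20/\gamma$. By the sign assumption, the left side of (8) equals $Z=|\varphi(0)|+|\varphi(b)|$. Thus $Z\le C_rb(20/\gamma+4Z)$, and the choice $b=\min\{1,\gamma\}/(400C_r)$ gives $Z\le1/10$. ∎

*Proof of Theorem 2.* For integers $j\ne0$ let $p_j=c_B(B+|j|)^{-d}$, where $c_B$ makes $\sum_jp_j=0.01$. Then $c_B\ge B^{d-1}/200$. Since $d\ge2$, we can fix $B$ with $c_B>AK^d$. Take $b$ from Lemma 4 with $r=d-1$ and $\gamma=c_B(B+1)^{-d}$.

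Give mass $0.7$ to $be_1$, mass $0.28$ to $0$, and mass $p_j$ to $je_1$. Spread the remaining mass $0.01$ uniformly on $[1,2]^d$. The label is $\operatorname{sgn}(x(1)-b/2)$, flipped with probability $1/10$. Clearly $T(R)=O(R^{1-d})$.

Let $N=\lfloor Km^{1/d}\rfloor$. The function $u(B+u)^{-d}$ attains its minimum over $[1,N]$ at an endpoint. Checking both endpoints shows that $m|j|p_j\ge AN$ for $1\le|j|\le N$ when $m$ is large. So Lemma 4 applies with $\eta=\varepsilon=1$.

We have $\mathcal E(1)=2\,\mathbf P(y=-1)\le0.684$. With probability tending to one, $\mathcal E_D(1)\le0.7$ and at least $0.97m$ inputs lie in $\{0,be_1\}$. Every minimizer $f$ then has $\mathcal E_D(f)\le0.7$.

Suppose $s\le N$ and $f$ agrees with the Bayes rule at both $0$ and $be_1$. On the event of Lemma 4, this gives $\mathcal E_D(f)\ge0.97\cdot0.9>0.7$, a contradiction. So the excess error is at least $0.8\cdot0.28>1/5$.

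If $s>Km^{1/d}$, then $n_s\ge s^d/d!>m$. Some nonzero $Q\in\mathcal P_s$ vanishes at all inputs, and $f\pm MQ$ are minimizers whenever $f$ is. Since $Q\ne0$ almost everywhere, for large $M$ one of them is negative on at least a third of $[1,2]^d$. Its excess error is at least $0.8\cdot0.01/3>1/400$. ∎

## Appendix D. Proof of Theorem 3

Put $\nu=(\kappa a+\beta)/(\kappa ad+\beta(a+1))$. Then $0<d\nu<1$ and
$$\theta=\kappa(1-d\nu)=\frac\beta a\big((a+1)\nu-1\big).\tag{9}$$

*Upper bound.* Let
$$s=\lceil m^\nu\rceil,\qquad L=\lceil\log_2m\rceil,\qquad R=(24c_0Lm/s)^{1/a}.$$
The number $k$ of inputs outside the ball of radius $R$ has mean at most $s/(24L)$. By (6), for large $m$ we have $k\le s/(4L)$ with probability at least $1-1/m$.

Take $g$ from Lemma 1, and take $P$ from Lemma 3 with $h=f_c$ and $r>\beta$. On this event, $gP$ belongs to $\mathcal P_s$ and is bounded by one on the sample. Put $P_0=P\,\mathbf 1_{|x|\le R/2}$, which does not depend on the sample. Since $k4^{-L}\le1/m$,
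$$\mathcal E_D(\bar f_{D,s})\le\mathcal E_D(gP)\le\mathcal E_D(P_0)+\rho_D(|x|>R/2)+1/m.\tag{10}$$

For $|x|\le R$, Lemma 3 gives $|P(x)-f_c(x)|\le C\min\{1,(R/(s\tau_x))^r\}$. Sum the geometric noise condition over dyadic ranges of $\tau_x$. By (2), this yields
$$\Delta(P_0)\le C(R/s)^\beta+T(R/2).$$
Now combine (10) with part 2 of Lemma 2, with $\delta=1/m$, and take expectations. The exceptional events contribute $O(1/m)$. By (9),
$$\mathbf E\Delta(\bar f_{D,s})\le C\left\{\Big(\frac Rs\Big)^\beta+\frac sm+\Big(\frac{s^d\log m}m\Big)^\kappa\right\}\le Cm^{-\theta}(\log m)^{1+\beta/a}.$$

Finally, apply the finite case of Lemma 2 to $D'$, conditionally on $D$. With probability at least $1-1/m$,
$$\Delta(\hat f)\le3\Delta(\bar f_{D,s})+C(m^{-1}\log^2m)^\kappa.$$
Since $\theta<\kappa$, part 1 follows from (2).

*Lower bound: construction.* Put
$$\varepsilon=m^{-\theta},\qquad\eta=\varepsilon^{1/\beta},\qquad\zeta=\varepsilon^{1/(q+1)},\qquad\sigma=(1-\theta)/\nu.$$
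By (9), $\sigma>d$ and
$$m^{d\nu}=m\zeta^{q+2},\qquad(\eta m^\nu)^a=m^{1-\nu}.\tag{11}$$
Choose $\gamma$ with $\gamma\sum_{j\ne0}|j|^{-\sigma}=0.01$, and take $b$ from Lemma 4 with $r=\lceil\sigma\rceil$. Let $N=\lfloor\delta m^\nu\rfloor$, where $\delta\le\gamma/A$ is a small positive constant. The distribution has three parts.

- The *axis part* gives mass $0.7\varepsilon$ to $b\eta e_1$, mass $0.28\varepsilon$ to $0$, and mass $p_j=\gamma\varepsilon|j|^{-\sigma}$ to $j\eta e_1$ for $1\le|j|\le N$. Its labels are $\operatorname{sgn}(x(1)-b\eta/2)$, flipped with probability $1/10$.
- The *grid part* spreads mass $\zeta^q$ equally over a product grid $\Gamma\subset[1,2]^d$ with $\lfloor N/d\rfloor$ points per side. There $2\xi-1=\zeta$.
- The remaining mass has label $1$ and sits at a point of $[1,2]e_1$ that is not already an atom.

Extend $\xi$ off the support so that $f_c=\operatorname{sgn}(x(1)-b\eta/2)$.

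*Membership in the class.* The Tsybakov condition holds because $|2\xi-1|\ge0.8$ on the support outside the grid. For the geometric condition, note that $\tau_x\ge b\eta/2$ on the support, and the mass with $\tau_x\le1/2$ is at most $\varepsilon=\eta^\beta$.

For the tail condition it suffices to consider $2\sqrt d\le R\le\eta m^\nu$. There $T(R)\le C\varepsilon(\eta/R)^{\sigma-1}$. The function $R^a\varepsilon(\eta/R)^{\sigma-1}$ is monotone, is at most one at $R=1$, and equals one at $R=\eta m^\nu$ by (11). Hence $T(R)\le CR^{-a}$. All three conditions hold with a constant depending only on $d,a,q,\beta$.

*Degrees $s\le N$.* Lemma 4 applies, because $mp_j=\gamma(m^\nu/|j|)^\sigma\ge AN/|j|$.

Let $N_z^\pm$ be the label counts at $z\in\Gamma$. At $z$, no function improves on the total loss of the constant $1$ by more than $2(N_z^--N_z^+)_+$. The difference $N_z^--N_z^+$ has negative mean and variance at most $m\zeta^q/|\Gamma|$. By (11), the expected total improvement on the grid is at most
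$$2\sqrt{|\Gamma|\,m\zeta^q}\le2\delta^{d/2}\varepsilon m.$$
For small $\delta$, the improvement is at most $0.1\varepsilon m$ with probability at least $0.99$.

Since $\varepsilon m\to\infty$, two further events have probability tending to one. The constant $1$ has total loss at most $0.7\varepsilon m$ on the axis part, and at least $0.97\varepsilon m$ inputs lie in $\{0,b\eta e_1\}$. The constant has no loss on the third part. Hence every minimizer has loss at most $0.8\varepsilon m$ on the axis part.

If a minimizer agreed with $f_c$ at both $0$ and $b\eta e_1$, Lemma 4 would make this loss at least $0.873\varepsilon m$. So its excess error is at least $\varepsilon/5$.

*Degrees $s>N$.* For $z\in\Gamma$, multiply the tensor Lagrange polynomial of $z$ by $x(2)$. The product lies in $\mathcal P_N$, is nonzero at $z$, and vanishes on the rest of the support. Therefore every minimizer minimizes the loss at each grid point separately. In particular, it is negative wherever $N_z^->N_z^+$.

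By (11), the expected number of observations at a grid point is of order $\zeta^{-2}$, which is a positive power of $m$. With probability tending to one, all these numbers are within a factor two of their mean. Condition on such inputs. The events $\{N_z^->N_z^+\}$ are independent, and by the Berry–Esseen theorem each has probability at least some $c>0$.

With probability tending to one, at least $c|\Gamma|/2$ of them occur. The excess error is then at least $c\zeta^{q+1}/2=c\varepsilon/2$. None of the events above depends on $s$ or on the minimizer, so part 2 follows. ∎

## Appendix E. Proof of Theorem 4

The zero set of a nonzero polynomial is a Lebesgue null set. So if $\rho_X$ has a density, the inputs are almost surely in *general position*: for every $r$, any collection of at most $n_r$ of them imposes independent interpolation conditions on $\mathcal P_r$. Also, a fixed nonzero polynomial almost surely vanishes at none of them.

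*Proof of part 1.* Choose a nonzero $Q\in\mathcal P_r$ that vanishes at the inserted inputs. By general position, it vanishes at fewer than $n_r$ original inputs. For large $M$, the polynomial $MQ^2p\in\mathcal P_s$ therefore has total hinge loss less than $2n_r$ on $\widetilde D$.

Every minimizer thus misclassifies fewer than $2n_r$ pairs of $\widetilde D$, and hence fewer than $3n_r$ pairs of $D$. The error sets of $\mathcal P_s$ have VC dimension at most $n_s$. By (4), $\mathcal R(f)\le6n_r/m+C\omega(n_s,\delta)$, which proves the claim. ∎

For part 2 we need the cubature formula of [21]. We include its short proof.

**Lemma 5.** *There are a compactly supported probability measure $\mu$ with a density, points $z_1,\dots,z_{n_r}$, and weights $w_j>0$ such that*
$$\int F\,d\mu=\sum_{j=1}^{n_r}w_jF(z_j)\qquad\text{for all }F\in\mathcal P_{2r+1}.$$
*The support of $\mu$ and the points $z_j$ lie in $\{|x(1)|\le d\}$.*

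*Proof.* Let $S:[-1,1]^d\to\mathbb R^d$ have the elementary symmetric polynomials as coordinates, and let $V(u)=\prod_{i<j}(u_i-u_j)$. Let $\mu$ be the normalized image of $V(u)^2du$ under $S$. The Jacobian of $S$ is $\pm V$, so $\mu$ has a density.

In each variable, $F(S(u))V(u)^2$ has degree at most $2(r+d)-1$. The tensor Gauss–Legendre rule with $r+d$ nodes per variable therefore integrates it exactly. Tuples with a repeated node contribute zero. The other tuples have $\binom{r+d}d$ distinct images under $S$. ∎

*Proof of part 2.* Let $p(x)=\prod_{l=1}^t(x(1)+d+l)$. It is positive on the support of $\mu$ and at every $z_j$. Let $\lambda$ be the uniform probability measure on $\bigcup_{l=1}^t\{-d-l\}\times[0,1]^{d-1}$.

Define an auxiliary distribution $\rho^0$ of pairs $(x^0,y)$. With probability $\varepsilon$, draw $x^0\sim\mu$ and set $y=1$. Otherwise draw $x^0\sim\lambda$ and, independently, set $y=1$ with probability $(1+\varepsilon)/2$.

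To obtain $\rho_m$, move each point of the second kind parallel to $e_1$, toward the side where $\operatorname{sgn}p=y$. The distance moved is independent and uniform on $(0,m^{-2})$. Then $\rho_m$ is $t$-separable.

We prove the claim for any sample consisting of $m'=m-o(m)$ independent pairs from $\rho_m$ and $m-m'$ further pairs that include every $(z_j,-1)$. Consider
$$\Psi(f)=\mathbf E_{\rho^0}(-yf(x^0))_++\sum_jf(z_j)_+,\qquad f\in\mathcal P_s.$$
Suppose $\Psi(f)=0$. Then $f$ vanishes on the support of $\lambda$, so $f=pF$ with $\deg F\le s-t\le2r+1$. Moreover, $F\ge0$ almost everywhere for $\mu$, and $F(z_j)\le0$ for all $j$. Lemma 5 forces $F=0$. By continuity and positive homogeneity, $\Psi(f)\ge c\|f\|$ for a fixed norm on $\mathcal P_s$ and some $c>0$.

Moving a point changes the value of $f$ by at most $Cm^{-2}\|f\|$. By the uniform law of large numbers on the unit sphere of $\mathcal P_s$, with probability tending to one,
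$$\frac1{m'}\sum_{i\le m'}(-y_if(x_i))_++\sum_jf(z_j)_+\ge\frac c2\|f\|\qquad\text{for all }f\in\mathcal P_s.$$
The left side is at most the total hinge loss, which is at most $m$ for a minimizer. Hence $\|f\|\le2m/c$, and moving a point changes the value of any minimizer by $O(1/m)$.

Let $D^0$ consist of the $m'$ pairs before they were moved. Comparison with the constant $1$ now gives $\mathcal E_{D^0}(\bar f)\le\mathcal E_{D^0}(1)+o(1)$. For $\rho^0$ the Bayes rule is the constant $1$, and $2\xi-1\ge\varepsilon$. By Lemma 2 and (2), $\int|\bar f-1|\,d\rho_X^0\to0$ in probability, uniformly over minimizers.

For a fresh pair, therefore, $f(x^0)\ge1/2$ except with vanishing probability, and then $f(x)>0$. Thus
$$\mathcal R(f)\ge\mathbf P(y=-1)-o(1)=\tfrac12(1-\varepsilon)^2-o(1),$$
which exceeds $1/2-\varepsilon$ for large $m$. ∎

## Appendix F. Proof of Theorem 5

Each step of the lexicographic rule minimizes $|c_j|$ over a nonempty closed interval, namely a projection of a polyhedron. So $f_D^\circ$ exists and is unique.

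Let $S$ be a sample of size $m+1$, and put $n=n_{s(S)}$. We first use the standard leave-one-out argument for convex programs (compare [26]). Lower degrees come first in our order. Hence, for every $S'\subset S$, the polynomial $f_{S'}^\circ$ is the first element of $\mathcal P_{s(S)}$ that satisfies $yf(x)\ge1$ on $S'$.

The polynomials that strictly precede $f_S^\circ$ form a convex set, since each $|c_j|$ is convex. This set misses the intersection of the $m+1$ constraint halfspaces, while that intersection is itself nonempty. By Helly's theorem, the set already misses the intersection of at most $n$ of the halfspaces.

Deleting any other pair leaves $f_S^\circ$ unchanged, and the deleted pair is then classified correctly. By exchangeability,
$$\mathbf E\,\mathcal R(f_D^\circ)\le\frac{\mathbf E\,n_{s(S)}}{m+1}.\tag{12}$$

Fix $p\in\mathcal P_t$. We may assume $p\ne0$, since $0$ and $1$ have the same sign. Let $k$ be the number of errors of $p$ on $S$, and let $r\ge0$ be the least integer with $n_r>k$.

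By general position, some $H\in\mathcal P_r$ equals the label at each of these $k$ points. Also, for each correctly classified $x_i$, some $Q_i\in\mathcal P_r$ vanishes at the $k$ points but not at $x_i$. For large $M$, the polynomial
$$H+Mp\sum_iQ_i^2$$
has zero hinge loss on $S$. Hence $s(S)\le t+2r$.

The function $\Phi(u)=\prod_{j=1}^d(1+u/j)^{1/d}$ is positive, increasing and concave on $[0,\infty)$. It is therefore subadditive, and $\Phi(s)=n_s^{1/d}$. If $r\ge1$, then $n_{r-1}\le k$, so
$$n_{s(S)}^{1/d}\le\Phi(t+2)+2\Phi(r-1)\le n_{t+2}^{1/d}+2k^{1/d}.$$
The final bound also holds when $r=0$. Take $L^d$ norms, use $\mathbf Ek=(m+1)\mathcal R(p)$, and substitute in (12). This proves the oracle inequality.

Finally, by Lusin's theorem, $f_c$ is continuous on compact sets of probability arbitrarily close to one. By the Weierstrass theorem, some polynomial has the same sign as $f_c$ on such a set. Thus $\mathrm{opt}_t\to\mathcal R^*$, which gives the last assertion. ∎
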